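# Privacy Preserving ID3 with One Circuit per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lindell and Pinkas showed that two semi-honest parties can privately learn a δ-approximate ID3 decision tree from their combined databases, with communication per node that is logarithmic in the number of transactions. We give a simpler proof of this result by simplifying the protocol. Each node is computed by one garbled circuit, whose only output is the node's label. The proof needs no secret sharing, finite field, Taylor series or oblivious polynomial evaluation. It assumes constant-round oblivious transfer and pseudorandom functions.

For $n$-bit counts and $\delta=2^{-k}$, each term of the entropy costs $O(n)$ oblivious transfers and $O(n+k^2)$ keys of further communication. The original bound is $O(kn)$ keys, stated for $k=O(n)$. Our bound is asymptotically no larger in that range, and is smaller when $k\to\infty$ and $k=o(n)$.

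**Key words:** Secure two-party computation, Garbled circuits, Decision trees, Shift-and-add algorithms.

## 1 Introduction

Two parties hold confidential databases with the same attributes. They want the decision tree that ID3 would learn from all of their transactions, and neither should learn anything else. Generic secure computation solves this problem, but its communication is at least linear in the size of the databases. Lindell and Pinkas [7] reduced the dependence to a logarithmic one per node. Their result concerns semi-honest parties and the algorithm $\mathrm{ID3}_\delta$, which may split on an attribute whose information gain is within $\delta$ of the best.

**The difficulty.** The information gain is determined by a signed sum of terms $x\log x$, where each count $x$ is the sum of two private counts. Suppose that the counts have $n$ bits and that $\delta=2^{-k}$. The circuit for $x\log x$ considered in [7, Section 7] has $O(k^3n^2)$ gates. To bring the communication down to $O(kn)$ keys, [7] combines a garbled circuit, an oblivious evaluation of a Taylor polynomial over a finite field, and two private multiplications. The resulting shares enter another circuit, and two further subprotocols handle the leaves. The proof must follow the values through all of these stages.

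**Our approach.** We show that $O(n+k^2)$ gates suffice for $x\log x$. The entropy tolerates an error in $x\log x$ that is proportional to $x$, so only the two leading digits of $x$ in a suitable base matter. The logarithm of this short number is found by a loop resembling long division, and is analyzed with one invariant.

A whole node therefore fits into a single circuit within the original communication budget. Privacy is then nearly immediate, because the outputs of these circuits are exactly the labels of the final tree.

**What is proved.** Theorem 4 establishes the main result of [7], namely its Theorem 4 together with the complexity bounds of its Section 5.4. The adversary model, the privacy requirement and the approximation guarantee are the same. As in [7], the tree is a deterministic function of the merged database. Our protocol rounds differently, so it may resolve near-ties between attributes differently, as the definition of $\mathrm{ID3}_\delta$ allows. Our theorem holds for every $k\ge1$. We compare communication for $k=O(n)$, the range for which the final bounds of [7] are derived (see its Section 6.3).

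### 1.1 Related Work

The closest work is [7]. From it we take the reduction to local counts, the expression of entropy through $x\log x$, and the observation that a simulator can follow the execution by reading the output tree. Ryger, Kardes and Wright [12] revisit its logarithm protocol and repair a problem with division. Kuijpers et al. [6] use that protocol as a building block for more parties. Other work on secure tree learning avoids logarithms by using the Gini index [4, 1], which changes the function computed.

The numerical ingredients of our proof are classical. Keeping leading digits is ordinary floating-point normalization. Computing logarithms from the factors $1+2^{i}$ is the shift-and-add method, which goes back to Briggs; see Muller [9], or [5, Section V] for the recurrence that we adapt. Secure floating-point logarithms appear in [2], and the related CORDIC iteration is used inside garbled circuits in [11]. Our contribution is to show that these ingredients can replace the special-purpose cryptography of [7] at no asymptotic cost in the above range. All numerical claims are proved below. The only theorem that we import is the security of Yao's protocol, on which [7] also relies.

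### 1.2 Organization

Sections 2–4 fix the learning algorithm, the definition of privacy and the cryptographic tool. Section 5 gives the protocol and proves the main theorem, using a circuit for $x\log x$ that is constructed in Section 6. Section 7 compares costs.

## 2 Classification by Decision Tree Learning

### 2.1 The ID3 Algorithm

A database is a multiset of transactions. Each transaction has one of the classes $c_1,\dots,c_\ell$, and a value for each attribute in a nonempty set $R$. An attribute has at most $m$ values. Classes, attributes and values have a fixed order. Logarithms are to base 2, and we put $\varphi(x)=x\log x$, with $\varphi(0)=0$.

Let $T$ be a nonempty database and $A$ an attribute. Let $T(a_j)$ consist of the transactions in which $A$ has value $a_j$, let $T(c_i)$ consist of those of class $c_i$, and let $T(a_j,c_i)$ consist of those with both properties. The conditional entropy $H_C(T|A)$ of the class given $A$ is defined by

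$$
|T|\cdot H_C(T|A)=\sum_j\varphi(|T(a_j)|)-\sum_{i,j}\varphi(|T(a_j,c_i)|). \tag{1}
$$

Maximizing information gain means minimizing $H_C(T|A)$.

ID3 [10] starts with the whole database and all attributes. A node with transactions $T$ and remaining attributes $R'$ is treated as follows.

1. If $R'$ is empty or at most one class occurs in $T$, the node is a leaf. Its label is the first most frequent class in $T$. (For empty $T$ this is $c_1$.)
2. Otherwise its label is an attribute $A\in R'$ minimizing $H_C(T|A)$. For each value $a_j$ of $A$ it has a child with transactions $T(a_j)$ and attributes $R'\setminus\{A\}$.

### 2.2 The $\mathrm{ID3}_\delta$ Approximation

Following [7], let $\mathcal{ID}3_\delta$ be the family of trees obtainable when Step 2 may choose any $A\in R'$ with

$$
H_C(T|A)\le \min_{A'\in R'}H_C(T|A')+\delta .
$$

Decreasing $\delta$ only strengthens this requirement, so we take $\delta=2^{-k}$ for an integer $k\ge1$.

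## 3 Definitions

**Private data mining.** Party $P_b$ holds a database $D_b$, for $b=1,2$. Their union $D=D_1\cup D_2$ is taken with multiplicities. The attributes, their values, the classes, $k$, and an integer $n\ge 1$ with $|D|<2^n$ are public. These parameters and $|D|$ are polynomially bounded in the security parameter $\kappa$. All algorithms receive $1^\kappa$ and the public parameters.

**Privacy.** The *view* of a party consists of its input, its coins and the messages it receives. For a deterministic function with a common output, the usual definition [3] takes the following form.

**Definition 1** (semi-honest privacy). *A protocol privately computes $f$ if both parties output $f(x_1,x_2)$ except with negligible probability, and there are probabilistic polynomial-time algorithms $S_1,S_2$ such that, for $b=1,2$,*

$$
\{S_b(x_b,f(x_1,x_2))\}_{x_1,x_2,\kappa}\ \stackrel{c}{\equiv}\ \{\mathrm{view}_b(x_1,x_2)\}_{x_1,x_2,\kappa}.
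$$

*Here $\stackrel{c}{\equiv}$ is indistinguishability by nonuniform polynomial-time distinguishers.*

## 4 Cryptographic Tools

Circuits are Boolean with fan-in two, and their size counts gates and input wires. We use the schoolbook circuits for $t$-bit integers: addition, subtraction, comparison and selection of one of two values have size $O(t)$, and multiplication has size $O(t^2)$.

**Theorem 2** (Yao [13]; see [8] for a proof). *Assume pseudorandom functions with $\kappa$-bit keys and a constant-round 1-out-of-2 oblivious transfer that is private against semi-honest parties. There is a constant-round protocol that, given a public circuit $G$ of size $s$, privately computes $G(x_1,x_2)$. It uses one oblivious transfer of $O(\kappa)$-bit strings per input bit of $P_2$, and $O(s\kappa)$ further bits of communication.*

We denote its simulators by $\mathrm{Sim}_b(G,x_b,G(x_1,x_2))$.

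## 5 The Protocol

The protocol uses the following circuit, constructed in Section 6.

**Proposition 3.** *Given $n,k\ge1$, one can construct, deterministically and in time polynomial in $n$ and $k$, a positive integer $B$ of $O(k+\log n)$ bits and a circuit of size $O(n+k^2)$ computing an integer-valued function $\Phi$ such that*

$$
\left|\frac{\Phi(x)}{B}-\varphi(x)\right|\le\frac{\delta}{4}\,x\qquad\text{for all integers }0\le x<2^n. \tag{2}
$$

### 5.1 Finding the Attribute

Define the integer *score* of an attribute $A$ by

$$
s(A)=\sum_j\Phi(|T(a_j)|)-\sum_{i,j}\Phi(|T(a_j,c_i)|).
$$

Let $\mathrm{ID3}_\delta$ be the algorithm of Section 2.1 in which Step 2 chooses the first attribute of minimum score.

The counts in each of the two sums add up to $|T|$. Hence (1) and (2) give

$$
\left|\frac{s(A)}{B|T|}-H_C(T|A)\right|\le\frac\delta2 .
$$

An attribute of minimum score thus has conditional entropy within $\delta$ of the minimum, and so $\mathrm{ID3}_\delta(D)\in\mathcal{ID}3_\delta$.

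### 5.2 The Private $\mathrm{ID3}_\delta$ Protocol

Consider a node $v$ with remaining attributes $R'$, and let $T_b$ be the part of $D_b$ that matches the path to $v$. Let $x_{b,v}$ be the list of the $n$-bit counts $|T_b(c_i)|$ and $|T_b(a_j,c_i)|$, over all classes and all values of all attributes in $R'$.

The circuit $G_v$ adds the lists $x_{1,v}$ and $x_{2,v}$, which gives the counts for $T=T_1\cup T_2$. It obtains $|T|$ and the $|T(a_j)|$ by summing over classes. If $R'$ is empty or $\max_i|T(c_i)|=|T|$, it outputs the first most frequent class. Otherwise it outputs the first attribute of minimum score. Thus $G_v$ outputs the label of $v$. The circuit itself depends only on $R'$ and the public parameters.

> **Protocol 1.** Starting at the root and proceeding level by level, do the following at each node $v$.
>
> 1. Each party $P_b$ computes $x_{b,v}$ locally.
> 2. The parties run Yao's protocol with fresh coins and label $v$ with $G_v(x_{1,v},x_{2,v})$.
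> 3. If the label is an attribute, they create one child for each of its values.
>
> Both parties output the resulting tree.

**Theorem 4.** *Under the assumptions of Theorem 2, Protocol 1 privately computes $\mathrm{ID3}_\delta(D_1\cup D_2)$ against semi-honest parties. Each node takes $O(1)$ rounds, $O(|R|m\ell n)$ oblivious transfers and $O(|R|m\ell(n+k^2)\kappa)$ further bits of communication.*

**Proof:** Fix $D_1,D_2$ and let $\tau=\mathrm{ID3}_\delta(D)$. Every internal node contains a transaction, and every transaction lies in at most $|R|$ internal nodes. So $\tau$ has at most $1+m|R||D|$ nodes, a polynomial number.

Consider the experiment that runs Yao's protocol independently on $(G_v,x_{1,v},x_{2,v})$ for every node $v$ of $\tau$. Protocol 1 coincides with this experiment unless some run gives a wrong output, which has negligible probability. This proves correctness, and it remains to simulate the experiment.

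Given $D_b$ and $\tau$, the simulator visits the nodes in the order of the protocol. It computes $G_v$ and $x_{b,v}$ from $D_b$ and the path to $v$, and reads the label $\lambda_v$ from $\tau$. It outputs $D_b$ followed by independent samples of $\mathrm{Sim}_b(G_v,x_{b,v},\lambda_v)$.

To pass from the experiment to the simulation, replace the real views by simulated ones, one node at a time. Given $D_1,D_2$ as advice, one can sample the views at all other nodes. Since there are polynomially many nodes, a distinguisher with non-negligible advantage therefore yields one for a single run of Yao's protocol, contradicting Theorem 2. This proves privacy. The costs are counted in Section 5.3. ∎

**Remark.** In [7] the two stopping conditions are tested separately, and privacy depends on the order of the tests. Here both are internal to $G_v$, so the issue does not arise. Nodes at which a party has no transactions also need no special treatment.

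### 5.3 Complexity

- **Inputs.** Each party supplies at most $(|R|m+1)\ell n$ bits to $G_v$.
- **Scores.** There are at most $|R|m(\ell+1)$ evaluations of $\Phi$, each of size $O(n+k^2)$.
- **Remaining gates.** By (2), $|\Phi(x)|\le B(n+1)x$, so all partial sums of a score have $O(n+k)$ bits. We output the label using one indicator bit per class and per attribute. The rest of $G_v$ then consists of $O(|R|m\ell)$ additions, subtractions, comparisons and selections on $O(n+k)$-bit integers.

Hence $G_v$ has size $O(|R|m\ell(n+k^2))$, and Theorem 2 gives the stated costs. The nodes of a level can be run in parallel, which only reorders the messages in a public way. A tree of depth $h$ then takes $O(h+1)$ rounds.

## 6 A Circuit for Approximating $x\log x$

We now prove Proposition 3. Let $B=2^w\ge n$, where the integer $w\ge1$ will be chosen in Section 6.4.

### 6.1 Computing the Logarithm of a Two-Digit Number

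For $-w\le i<2w$, compute an integer $\gamma_i$ within 1 of $B\log(1+2^i)$. These public constants take polynomial time to compute and are wired into the circuit. For an integer $0\le u<B^2$, define $L(u)$ as follows.

> Set $y\leftarrow B$ and $L\leftarrow0$.
>
> For $i=2w-1,\,2w-2,\,\dots,\,-w$: let $y'=y+\lceil2^iy\rceil$. If $y'\le Bu$, *accept* the step, setting $y\leftarrow y'$ and $L\leftarrow L+\gamma_i$.
>
> Output $L$.

**Lemma 5.** *If $1\le u<B^2$, then $|L(u)-B\log u|\le9w+2$.*

**Proof:** We claim that after step $i$,

$$
0\le Bu-y<2^iy. \tag{3}
$$

Before the first step this holds with $i=2w$. Suppose that it holds with $i+1$. If step $i$ is rejected, the integer $Bu-y$ is less than $\lceil2^iy\rceil$, and hence less than $2^iy$. If it is accepted, then

$$
0\le Bu-y'<2^{i+1}y-2^iy\le2^iy'.
$$

This proves (3). In particular, the final value $y^*$ of $y$ satisfies $1\le Bu/y^*<1+1/B$.

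Since $y\ge B$ throughout, an accepted step multiplies $y$ by $1+2^i$ times a rounding factor in $[1,1+1/B]$. There are $3w$ steps, so

$$
u=\frac{Bu}{y^*}\cdot\frac{y^*}{B}=\theta\prod_{i\text{ accepted}}(1+2^i),\qquad 1\le\theta\le(1+1/B)^{3w+1}.
$$

Take logarithms and multiply by $B$. As $B\log(1+1/B)<2$, the factor $\theta$ contributes at most $6w+2$. Replacing each $B\log(1+2^i)$ by $\gamma_i$ adds an error of at most $3w$. ∎

### 6.2 Computing $x\log x$

Given $0\le x<2^n$, let $e\ge0$ be the least integer with $x<B^{e+2}$, and let $u=\lfloor x/B^e\rfloor$. Thus $u<B^2$ consists of the leading two digits of $x$ in base $B$, or all of $x$ if it is shorter. Define

$$
\Phi(x)=B^e\cdot u\cdot\bigl(L(u)+Bew\bigr).
$$

**Lemma 6.** *For every integer $0\le x<2^n$, we have $|\Phi(x)-B\varphi(x)|\le(n+9w+4)\,x$.*

**Proof:** If $x=0$, then $u=0$ and both sides vanish. Otherwise $u\ge1$, and we put $x'=B^eu\le x$. Since $\log x'=\log u+ew$, Lemma 5 gives

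$$
|\Phi(x)-B\varphi(x')|=x'\,|L(u)-B\log u|\le(9w+2)\,x .
$$

If $e=0$, then $x'=x$. If $e>0$, then $x\ge B^{e+1}$, so $x-x'<B^e\le x/B$. The derivative of $\varphi$ lies between $0$ and $n+2$ on $[1,2^n]$. In either case, therefore, $B|\varphi(x)-\varphi(x')|\le(n+2)x$. Adding the two bounds proves the lemma. ∎

### 6.3 Complexity

Write $x$ with $d=\lceil n/w\rceil+1$ digits in base $B$, numbered from 0 at the least significant end. The candidates for $e$ are $t=0,\dots,d-2$, and each satisfies $tw<n\le B$. The circuit has three parts.

1. **Extraction.** We have $e=t$ exactly when all digits above position $t+1$ vanish, and either $t=0$ or digit $t+1$ is nonzero. One scan from the top computes these indicator bits with $O(dw)$ gates. For each $t$, AND the indicator with digits $t,t+1$ and with the constant $tw$, and then OR the results over $t$. This yields $u$ and $ew$ with $O(dw)$ gates.

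2. **Arithmetic.** In the loop of Section 6.1 we have $y<B^3$, $|i|<2w$ and $|\gamma_i|\le2wB+1$, so all values have $O(w)$ bits. The value $\lceil2^iy\rceil$ is a fixed shift of $y$, preceded when $i<0$ by adding $2^{-i}-1$. Each of the $3w$ steps thus takes $O(w)$ gates. One addition and one multiplication then give the $O(w)$-bit number $u(L(u)+Bew)$. This part has size $O(w^2)$.

3. **Placement.** For each $t$, AND that number with the indicator of $e=t$, and OR the result into the output starting at bit $tw$. This multiplies it by $B^e$ with $O(dw)$ gates.

Since $dw=O(n+w)$, the total size is $O(n+w^2)$.

### 6.4 Choosing the Parameter $w$

Put $a=k+\lceil\log n\rceil\ge1$ and $w=2a+8$. Then $B\ge n$, and

$$
\delta B=256\cdot2^a\cdot2^{a-k}\ \ge\ 512\,an\ \ge\ 4n+72a+304\ =\ 4(n+9w+4).
$$

So Lemma 6 implies (2). The circuit has size $O(n+k^2+\log^2n)=O(n+k^2)$. This completes the proof of Proposition 3, and with it that of Theorem 4. ∎

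## 7 Practical Considerations and Protocol Efficiency

**A comparison.** The table lists the cost of one term $x\log x$ when $k=O(n)$. A node involves $O(|R|m\ell)$ terms.

| Method | Tools | Oblivious transfers | Further bits |
|---|---|---|---|
| Taylor series in a circuit [7, Section 7] | Yao's protocol | $O(n)$ | $O(k^3n^2\kappa)$ |
| Protocol of [7] | Yao's protocol, oblivious polynomial evaluation | $O(n)$ | $O(kn\kappa)$ |
| Protocol 1 | Yao's protocol | $O(n)$ | $O((n+k^2)\kappa)$ |

Sending a count in the clear takes $n$ bits. When $k=O(\sqrt n)$, the last column of our row exceeds this by only a factor of $O(\kappa)$.

**Limits of the comparison.** These bounds are asymptotic. We chose the constants to keep the proof short, and we do not claim that an implementation would be faster than [7] at particular parameters. When $k$ grows faster than $n$, so that $\delta$ is smaller than every inverse polynomial in the database size, Theorem 4 still holds, but we claim no advantage in communication.
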